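# Convergence and O(1/n) Rate of the Auxiliary Problem Principle with a Switching Charge for Mixed-Integer Convex Programs with Bounded Prices, with an Application to Two-Area Unit Commitment

Claude

*Autonomous unpublished manuscript*

**Abstract:** The auxiliary problem principle is often applied to unit commitment, but its standard convergence theory requires convexity. We consider two coupled mixed-integer convex subproblems, solved globally and in parallel with a fixed penalty $c$ and the usual multiplier update. For each choice of the integer variables, we assume that the area costs are jointly $G$-Lipschitz in the coupling variables and that the total cost has bounded level sets. Each subproblem includes a charge of at least $\varepsilon$ for changing its integer variables. If $c\varepsilon\ge 40G^2$, then from every starting point the integer variables change finitely often, the flows and multipliers converge, and the mean squared residual is $O(1/n)$. The limit is feasible and optimal for its integer variables, and at the limiting flow no change of them saves more than its charge. The parameter condition is necessary up to an absolute constant. For unit commitment with price-responsive demand, we also bound the gap to the global optimum.

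**Keywords:** auxiliary problem principle; mixed-integer programming; unit commitment; convergence rate

## 1. Introduction

Cohen's auxiliary problem principle (APP) [1,2] lets the areas of a power system work in parallel while exchanging only boundary quantities and prices [3]. Several of its best-known applications involve on/off decisions for generators [4–6]. With such decisions, the two-area problem takes the form

$$\min\{f(x_1,u_1)+g(x_2,u_2)\mid Ax_1+Bx_2=b,\ x_i\in\Omega_i(u_i),\ u_i\in U_i\}.\tag{1}$$

Here $U_1,U_2$ are finite sets of *commitments*. For fixed commitments, $f$ and $g$ are convex and the sets $\Omega_i(u_i)$ are closed and convex. The matrices $A,B$ have $r$ rows.

With the mismatch $e^k=Ax_1^k+Bx_2^k-b$, the scheme we study is

$$(x_1^{k+1},u_1^{k+1})\in\arg\min\Big\{f(x_1,u_1)+d_1(u_1,u_1^k)+\tfrac\beta2\|Ax_1-Ax_1^k\|^2+\langle ce^k-\lambda^k,Ax_1\rangle\Big\},\tag{2}$$

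$$(x_2^{k+1},u_2^{k+1})\in\arg\min\Big\{g(x_2,u_2)+d_2(u_2,u_2^k)+\tfrac\beta2\|Bx_2-Bx_2^k\|^2+\langle ce^k-\lambda^k,Bx_2\rangle\Big\},\tag{3}$$

$$\lambda^{k+1}=\lambda^k-ce^{k+1}.\tag{4}$$

Throughout, $\beta\ge2c>0$. The minima are global over $u_i\in U_i$ and $x_i\in\Omega_i(u_i)$, and ties may be broken arbitrarily.

The *switching charge* $d_i$ is zero when its arguments agree and at least $\varepsilon$ otherwise. We call it *flat* if it equals $\varepsilon$ for every change. A flat charge amounts to keeping the current commitment unless another one improves the subproblem by $\varepsilon$. For integer vectors, the choice $\varepsilon\|u_i-u_i^k\|^2$ results from adding $\varepsilon\|u_i\|^2$ to Cohen's auxiliary function.

In 2016, Ren and Chen [7] proved an ergodic $O(1/n)$ rate for (2)–(4) without integer variables. Much less is known with them. In 1983, Bertsekas et al. [8] showed that ordinary Lagrangian relaxation has a small relative gap for large unit commitment problems. Augmented Lagrangian splitting, however, can cycle, and implementations resort to cycle detection and variable fixing [9]. In 2017, Geißler et al. [10] obtained partial minima with a penalty method that uses no multipliers. In 2019, Dao and Tam [11] proved local convergence of Douglas–Rachford splitting for minima of convex functions. Global results for nonconvex splitting rely on smoothness of a block or of the objective [12–14], on an increasing penalty [15], or on regularity conditions at KKT points [16]. Exact methods based on cuts or bundles also exist [17,18], but they use different iterations. We know of no global convergence theorem for APP with a fixed penalty and freely re-optimized commitments.

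The purpose of this paper is to prove such a theorem. Define the cost of a tie-line flow $p\in R^r$ in each area by

$$\begin{aligned}F_1(p,u_1)&=\min\{f(x_1,u_1)\mid Ax_1=p,\ x_1\in\Omega_1(u_1)\},\\ F_2(p,u_2)&=\min\{g(x_2,u_2)\mid b-Bx_2=p,\ x_2\in\Omega_2(u_2)\}.\end{aligned}\tag{5}$$

These functions are convex in $p$. Put $u=(u_1,u_2)$, $d=d_1+d_2$ and $\Theta(p,u)=F_1(p,u_1)+F_2(p,u_2)$. Then $\Theta^*=\min\Theta$ is the optimal value of (1).

**Assumption 1.** *The minima in (5) are finite and attained for all $p$ and $u_i$. Each $F_i(\cdot,u_i)$ is $G_i$-Lipschitz, and each $\Theta(\cdot,u)$ has bounded level sets. We write $G^2=G_1^2+G_2^2$.*

The Lipschitz condition is a price cap. It holds, for example, when each area can shed load or spill energy at a bounded price.

We prove that APP converges when $c\varepsilon\ge40G^2$ (Theorems 1 and 2) and can fail when $c\varepsilon\le10^{-4}G^2$ (Theorem 3). Any positive charge therefore suffices if the penalty is large enough. A large penalty does not freeze the commitments, because the proximal terms, as in [7], involve only $Ax_1$ and $Bx_2$. The limit need not be a global optimum, and Theorem 4 bounds the gap for a unit commitment model.

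The charge follows the idea of hysteresis switching in adaptive control [19]. The difficulty is that APP is not a descent method, so one fixed charge must pay for any rise in cost over an arbitrarily long stretch of iterations. The suffix-averaging argument of Shamir and Zhang [20] bounds such a rise with a logarithmic factor, which is unavoidable for subgradient methods [21]. We remove this factor for APP by combining bounded prices with a residual monotonicity estimate of the type in [22].

## 2. The Convergence Analysis of Mixed-Integer APP

Assumption 1 is in force unless stated otherwise. Let $\mathcal C=\{(p,p)\mid p\in R^r\}$ and

$$z^k=(Ax_1^k,\ b-Bx_2^k)=w^k+v^k,\qquad w^k=(\bar p^k,\bar p^k)\in\mathcal C,\qquad v^k=\tfrac12(e^k,-e^k)\in\mathcal C^\perp .$$

Thus $\bar p^k$ is the mean of the two proposed flows. Put $y^k=(-\lambda^k,\lambda^k)/\beta\in\mathcal C^\perp$ and

$$\phi_u(p_1,p_2)=\frac{F_1(p_1,u_1)+F_2(p_2,u_2)}{\beta},\qquad s=\frac{2c}\beta\in(0,1],\qquad\gamma=\frac G\beta,\qquad\kappa=\frac{\gamma^2}s.\tag{6}$$

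Each $\phi_u$ is convex and $\gamma$-Lipschitz, and $\beta\kappa=G^2/(2c)$. We write $\Delta a^k=a^k-a^{k-1}$, denote the component of $a$ in $\mathcal C^\perp$ by $a_\perp$, and set

$$\eta_k=\|\Delta w^k\|^2+(1-s)\|\Delta v^k\|^2+s\|v^k\|^2,\qquad \nu_k=\big(s(1-s)\|v^k\|^2+\|y^k\|^2\big)^{1/2}.$$

Iteration $k$ is a *switch* if $u^k\ne u^{k-1}$. A *standard start* has $e^0=0$ and $\lambda^0=0$, so that $\nu_0=0$.

**Lemma 1.** *For $k\ge1$,*

$$(z^k,u^k)\in\arg\min_{z,u}\big\{\phi_u(z)+d(u,u^{k-1})/\beta+\tfrac12\|z-\hat z^k\|^2\big\},\tag{7}$$

$$\hat z^k=w^{k-1}+(1-s)v^{k-1}-y^{k-1},\qquad y^k=y^{k-1}+sv^k.\tag{8}$$

*Consequently,*

$$\xi^k:=\hat z^k-z^k=-\Delta w^k-(1-s)\Delta v^k-y^k\in\partial\phi_{u^k}(z^k),\tag{9}$$

$$\beta\phi_{u^k}(z^k)+d(u^k,u^{k-1})\le\beta\phi_u(z^k)+d(u,u^{k-1})\quad\text{for all }u.\tag{10}$$

*If $\theta=\arcsin\sqrt s$ and $\zeta^k=\sqrt{1-s}\,\Delta v^k+\mathrm i\sqrt s\,v^k$, then for $k\ge2$,*

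$$\zeta^k=\mathrm e^{\mathrm i\theta}\big(\cos\theta\ \zeta^{k-1}-\Delta\xi^k_\perp\big).\tag{11}$$

**Proof of Lemma 1.** Add the two subproblems, divide by $\beta$, and minimize first over $x_1,x_2$ with $z$ fixed. Up to a constant, the quadratic and linear terms are $\frac12\|z-z^{k-1}\|^2+\langle y^{k-1}+sv^{k-1},z\rangle$. Completing the square and using (4) gives (7) and (8). Fixing $u=u^k$ in (7) gives (9), and fixing $z=z^k$ gives (10).

Subtracting consecutive instances of (9) and projecting on $\mathcal C^\perp$, we get

$$\Delta v^k=(1-s)\Delta v^{k-1}-sv^{k-1}-\Delta\xi_\perp^k,\qquad v^k=(1-s)(\Delta v^{k-1}+v^{k-1})-\Delta\xi^k_\perp .$$

These give the real and imaginary parts of (11). □

**Lemma 2.** *If $\nu_0\le2\gamma/\sqrt s$, then for all $k\ge1$,*

$$\nu_k\le\frac{2\gamma}{\sqrt s},\qquad\|v^k\|\le\|z^k-w^{k-1}\|\le\frac{3\gamma}s,\qquad\eta_k\le\frac{9\gamma^2}s,\qquad\|\Delta w^k\|\le\gamma.\tag{12}$$

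*From an arbitrary start, $\nu_k\le2\gamma/\sqrt s$ for all large $k$.*

**Proof of Lemma 2.** Let $a=(1-s)v^{k-1}-y^{k-1}$ and $a'=sv^{k-1}+y^{k-1}$. Expanding the squares gives $s\|a\|^2+(1-s)\|a'\|^2=\nu_{k-1}^2$. By (8) and (9),

$$z^k-w^{k-1}=a-\xi^k,\quad v^k=a-\xi_\perp^k,\quad\Delta v^k=-a'-\xi^k_\perp,\quad y^k=(1-s)a'-s\xi^k_\perp,$$

and $-\Delta w^k$ is the component of $\xi^k$ in $\mathcal C$. Since $\|\xi^k\|\le\gamma$, the triangle inequality yields

$$\nu_k\le\sqrt{1-s}\,\nu_{k-1}+\sqrt s\,\gamma,\qquad\|z^k-w^{k-1}\|\le\frac{\nu_{k-1}}{\sqrt s}+\gamma,\qquad\sqrt{\eta_k}\le\nu_{k-1}+\gamma .$$

The first recursion is a contraction with fixed point $(1+\sqrt{1-s})\gamma/\sqrt s<2\gamma/\sqrt s$. All claims follow. □

**Lemma 3.** *Suppose $\nu_0\le2\gamma/\sqrt s$ and $u^k=u$ for $l<k\le l+m$, where $l\ge0$ and $m\ge1$. Then*

$$\frac1m\sum_{k=l+1}^{l+m}\|v^k\|\le\frac{15\gamma}{4s}(sm)^{-1/4}.\tag{13}$$

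**Proof of Lemma 3.** For $l+2\le k\le l+m$, monotonicity of $\partial\phi_u$ gives $\langle\Delta\xi^k,\Delta z^k\rangle\ge0$. By (8) and (9), this reads

$$\langle\Delta w^k-\Delta w^{k-1},\Delta w^k\rangle+(1-s)\langle\Delta v^k-\Delta v^{k-1},\Delta v^k\rangle+s\langle \Delta v^k,v^k\rangle\le0 .$$

The identity $2\langle a-a',a\rangle=\|a\|^2-\|a'\|^2+\|a-a'\|^2$ then gives $\eta_k+s\|\Delta v^k\|^2\le\eta_{k-1}$. Hence $\sum_{k=l+2}^{l+m}\|\Delta v^k\|^2\le9\gamma^2/s^2$ by (12).

Since $sv^k=\Delta y^k$, summation by parts and (12) give

$$\begin{aligned}s\sum_{k=l+1}^{l+m}\|v^k\|^2&=\langle y^{l+m},v^{l+m}\rangle-\langle y^l,v^{l+1}\rangle-\sum_{k=l+2}^{l+m}\langle y^{k-1},\Delta v^k\rangle\\&\le\frac{2\gamma}{\sqrt s}\cdot\frac{3\gamma}s\big(2+\sqrt{m-1}\big)\le6\sqrt5\,\gamma^2s^{-3/2}\sqrt m .\end{aligned}$$

The Cauchy–Schwarz inequality and $6\sqrt5<(15/4)^2$ complete the proof. □

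The next lemma is the main estimate. Its error term does not grow with $n$.

**Lemma 4.** *Suppose $\nu_0\le2\gamma/\sqrt s$ and $u^k=u$ for $l<k\le l+n$, where $n\ge1$. Then*

$$\phi_u(w^{l+n})\le\phi_u(q)+\frac{\|w^l-q\|^2}{2n}+31\kappa\qquad\text{for all }q\in\mathcal C.\tag{14}$$

**Proof of Lemma 4.** By Lemma 2 we may shift indices so that $l=0$. For $1\le k\le n$, the Lipschitz bound and (9) give

$$\begin{aligned}\phi_u(w^k)-\phi_u(q)&\le\gamma\|v^k\|+\langle\xi^k,z^k-q\rangle\le2\gamma\|v^k\|-\langle\Delta w^k,w^k-q\rangle\\&\le2\gamma\|v^k\|+\tfrac12\|w^{k-1}-q\|^2-\tfrac12\|w^k-q\|^2 .\end{aligned}$$

For $1\le m\le n$, let $\Phi_m$ be the mean of $\phi_u(w^k)$ over $n-m<k\le n$, and let $E_m=\frac{15}2\kappa(sm)^{-1/4}$. Summing and applying Lemma 3, we obtain

$$\Phi_m\le\phi_u(q)+\frac{\|w^{n-m}-q\|^2}{2m}+E_m.\tag{15}$$

For $m<n$, take $q=w^{n-m}$ in (15) and use $(m+1)\Phi_{m+1}=m\Phi_m+\phi_u(w^{n-m})$. This gives

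$$\Phi_m-\Phi_{m+1}\le\frac{E_m}{m+1}\le4(E_m-E_{m+1}),$$

where the last step uses $(1-t)^{1/4}\le1-t/4$ with $t=1/(m+1)$.

Let $K=\min\{n,\lceil1/s\rceil\}$. If $K=\lceil1/s\rceil$, sum over $K\le m<n$ and use (15) with $m=n$. Since $4E_K\le30\kappa$, we get

$$\Phi_K\le\phi_u(q)+\frac{\|w^0-q\|^2}{2n}+30\kappa .$$

Otherwise $K=n$, and the same bound holds because (12) allows $6\kappa$ in place of $E_m$ in (15).

Finally, consecutive values $\phi_u(w^k)$ differ by at most $\gamma^2$, and $K-1\le1/s$. Hence $\phi_u(w^n)\le\Phi_K+\kappa$. □

Call $(w^*,y^*)\in\mathcal C\times\mathcal C^\perp$ a *saddle pair* of a finite convex function $\phi$ if $-y^*\in\partial\phi(w^*)$. A point minimizes $\phi$ on $\mathcal C$ exactly when it belongs to such a pair. Given a pair, put

$$H_k=\|w^k-w^*\|^2+(1-s)\|v^k\|^2+\|y^k-y^*\|^2/s .$$

Substituting (9) and $v^k=\Delta y^k/s$ gives the identity

$$2\langle\xi^k+y^*,z^k-w^*\rangle=H_{k-1}-H_k-\eta_k.\tag{16}$$

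The first part of the next lemma is the contraction inequality of [7] in the present notation.

**Lemma 5.** *If $(w^*,y^*)$ is a saddle pair of $\phi_u$ and $u^k=u$, then*

$$0\le\phi_u(z^k)-\phi_u(w^*)+\langle y^*,v^k\rangle\le\tfrac12(H_{k-1}-H_k-\eta_k).\tag{17}$$

*If $u^k=u^*$ for all large $k$, then $\sum_k\eta_k<\infty$ and $(z^k,y^k)$ converges to a saddle pair $(w^*,y^*)$ of $\phi_{u^*}$. For all $z$ and $u$, this pair satisfies*

$$\phi_{u^*}(w^*)\le\phi_u(z)+d(u,u^*)/\beta+\langle y^*,z-w^*\rangle+\tfrac12\|z-w^*\|^2.\tag{18}$$

**Proof of Lemma 5.** The subgradient inequalities at $w^*$ and $z^k$, together with (16), give (17).

If the commitment is eventually constant, (17) shows that $(w^k,y^k)$ is bounded and $\sum_k\eta_k<\infty$. Thus $v^k\to0$ and $\Delta w^k\to0$. By (9), every cluster point of $(w^k,y^k)$ is a saddle pair. For such a pair, $H_k$ is eventually nonincreasing and tends to zero along a subsequence, so the whole sequence converges. Passing to the limit in (7) gives (18). □

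**Theorem 1.** *Let Assumption 1 hold, $\beta\ge2c$ and $c\varepsilon\ge40G^2$. From every starting point, APP makes finitely many switches and $(Ax_1^k,\,b-Bx_2^k,\,\lambda^k)$ converges to some $(p^*,p^*,\lambda^*)$. If $u^*$ is the final commitment, then for all $p$ and $u$,*

$$\Theta(p^*,u^*)\le\Theta(p,u^*),\qquad\Theta(p^*,u^*)\le\Theta(p,u)+d(u,u^*)+\beta\|p-p^*\|^2.\tag{19}$$

*Let $\Theta_k=\Theta(\bar p^k,u^k)$, and let $S(l,n)$ count the switches in $l<k\le n$. From a standard start,*

$$\Theta_n\le\Theta_l+\frac\varepsilon2\big(1-S(l,n)\big)\qquad(0\le l\le n).\tag{20}$$

*In that case there are at most $1+2(\Theta_0-\Theta^*)/\varepsilon$ switches.*

**Proof of Theorem 1.** Suppose first that $\nu_0\le2\gamma/\sqrt s$. At a switch $k$, (10) gives $\beta\phi_{u^k}(z^k)\le\beta\phi_{u^{k-1}}(z^k)-\varepsilon$. By (12), moving from $z^k$ to $w^{k-1}$ changes each $\phi_u$ by at most $3\kappa$. Therefore

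$$\Theta(\bar p^{k-1},u^k)\le\Theta_{k-1}-\varepsilon+6\beta\kappa.\tag{21}$$

Divide the indices $l<k\le n$ into maximal blocks of constant commitment. With $S=S(l,n)$, there are at most $S+1$ blocks. On a block $l'<k\le n'$ with commitment $u$, Lemma 4 with $q=w^{l'}$ gives $\Theta_{n'}\le\Theta(\bar p^{l'},u)+31\beta\kappa$. Combining this with (21), we get

$$\Theta_n\le\Theta_l+31\beta\kappa-(\varepsilon-37\beta\kappa)S .$$

Since $\beta\kappa=G^2/(2c)\le\varepsilon/80$, this proves (20). The bound on the number of switches follows from $\Theta_n\ge\Theta^*$.

For an arbitrary start, Lemma 2 lets us apply the same argument from a later index. Lemma 5 then gives convergence and the first inequality in (19). The second is (18) with $z=(p,p)$. □

Any minimizers in (5) at $(p^*,u^*)$ form a feasible point of (1) with cost $\Theta(p^*,u^*)$.

**Remark 1.** The proofs of finite switching and convergence use only (7), (8), the properties of $\phi_u$, and the fact that $\mathcal C$ is a subspace. They therefore cover any number of areas when each tie-line variable is shared by two of them, with $G^2=\sum_iG_i^2$. With $s=1$ and $\mathcal C$ the nonanticipativity subspace, they also cover progressive hedging [23] with penalty $\beta=2c$ and a switching charge. In that case $G$ and $\varepsilon$ refer to the probability-weighted norm, cost and charge.

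## 3. The Convergence Rate Analysis and Sharpness of the Parameter Condition

We measure progress by the squared residual of [7, Equation (33)], which is

$$R_k=\beta\eta_k=2\beta\|\Delta\bar p^k\|^2+\tfrac{\beta-2c}2\|\Delta e^k\|^2+c\|e^k\|^2 .$$

Let $\tilde p_n=\frac1n\sum_{k=1}^n\bar p^k$, and define $\tilde z_n,\tilde v_n,\tilde e_n$ in the same way.

**Theorem 2.** *Under the hypotheses of Theorem 1, the quantities*

$$\frac1n\sum_{k=1}^nR_k,\qquad\|\tilde e_n\|,\qquad\Theta(\tilde p_n,u^*)-\Theta(p^*,u^*)$$

*are $O(1/n)$, with constants that may depend on the run. From a standard start, for every $n\ge1$,*

$$\frac1n\sum_{k=1}^nR_k\le\frac\beta n\Big(1+\frac{\Theta_0-\Theta^*}\varepsilon\Big)\Big(4D^2+\frac{5G^2}{c^2}\Big),\tag{22}$$

*where $D$ is the largest diameter of the sets $\{p\mid\Theta(p,u)\le\Theta_0+\varepsilon\}$.*

**Proof of Theorem 2.** The first rate follows from Lemma 5, and the second from $\tilde e_n=(\lambda^0-\lambda^n)/(cn)$. For $u=u^*$, the middle terms of (17) have a finite sum. By convexity,

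$$\phi_{u^*}(\tilde z_n)-\phi_{u^*}(w^*)+\langle y^*,\tilde v_n\rangle=O(1/n).$$

The third rate follows because $\tilde v_n=O(1/n)$ and $\phi_{u^*}$ is Lipschitz.

For (22), take a maximal block with commitment $u$ that begins at iteration $l+1$. By (20) and (21), $\Theta(\bar p^l,u)\le\Theta_0+\varepsilon$. For a saddle pair of $\phi_u$ we have $\|y^*\|\le\gamma$, so

$$H_l\le2D^2+\frac{(\nu_l+\gamma)^2}s\le2D^2+\frac{9G^2}{4c^2}.$$

By (17), the sum of $R_k$ over the block is at most $\beta H_l$. There are at most $2+2(\Theta_0-\Theta^*)/\varepsilon$ blocks. □

Neither the dimension nor the number of commitments appears explicitly in (22). We next show that the condition on $c\varepsilon$ has the correct order for every $\beta$.

**Theorem 3.** *Let $G>0$ and $\beta\ge2c$, and let the charge be flat with $0\le c\varepsilon\le10^{-4}G^2$. There is a problem with $r=1$ and $|U_i|\le2$, satisfying Assumption 1 with this $G$, on which some APP sequence switches infinitely often and $(z^k,\lambda^k)$ does not converge. If $\varepsilon=0$, one problem serves for all $c$, all $\beta\ge2c$ and all starting points.*

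**Proof of Theorem 3.** In both examples below, the first component of $\xi^k$ is a fixed nonzero multiple of $u_1^k\in\{\pm1\}$. By (9), it suffices to show that $u_1^k$ changes infinitely often.

*Case 1: $\beta\varepsilon<2G^2/5$.* This includes $\varepsilon=0$. Let $a=G/\sqrt5$, $F_1(p,u_1)=au_1p$ and $F_2(p)=2a|p|$. If $u_1^k=u_1^*$ eventually, Lemma 5 gives $p^*=0$ and $\lambda^*=au_1^*$. Inequality (18) with $z=(p,0)$ and the opposite commitment becomes

$$0\le-2au_1^*p+\tfrac\beta2p^2+\varepsilon .$$

This is false at $p=2au_1^*/\beta$.

*Case 2: $\beta\varepsilon\ge2G^2/5$.* Now $s\le5\cdot10^{-4}$. Let $a=G/\sqrt{18}$, $\alpha=a/\beta$, $\rho=\alpha/(5\sqrt s)$ and

$$F_i(p,u_i)=au_ip+2a\max\{|p|-3G/c,\,0\},\qquad u_i\in\{\pm1\}.$$

Start from $z^0=0$, $u^0=(1,-1)$ and $y^0=(\rho,-\rho)$, and keep the commitment in a tie. By symmetry, $w^k=0$ and $u_2^k=-u_1^k$, so we let all symbols denote first components.

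By (12), $|\hat z^k\pm\alpha|\le5\gamma/s<3G/c$, so the second term of $F_i$ plays no role. Without a switch, $v^k$ would equal $\hat v=\hat z^k-\alpha u^{k-1}$. A switch occurs exactly when

$$u^{k-1}\hat v>h:=\varepsilon/(2a)-\alpha .$$

Our assumptions give $0\le\sqrt s\,h\le0.01\rho$.

Call an index $l$ *good* if $u^lv^l\le h$ and $|\zeta^l|\ge\rho$. The index $1$ is good, since $u^1=1$ and $v^1=\Delta v^1=-\rho-\alpha$. We show that every good index is followed by a good switch. By symmetry, assume $u^l=1$.

Until the next switch, (11) multiplies $\zeta$ by $\mathrm e^{\mathrm i\theta}\cos\theta$ at each step. Over $M=\lceil2\pi/\theta\rceil\le7/\sqrt s$ such steps, the squared modulus stays at least $(1-7\sqrt s)\rho^2\ge(0.9\rho)^2$. At one of these steps the argument is within $\theta$ of $\pi/2$, which forces $\hat v>h$. So the next switch occurs at some $k\le l+M$.

Let $\hat\zeta$ be the value $\zeta^k$ would have had without the switch, and let $t=\hat v-v^{k-1}$. Since $v^{k-1}\le h<\hat v$, we have $t>0$ and $0<\hat v\le h+t$. Hence $0.9\rho\le|\hat\zeta|\le t+\sqrt s\,h$, and $t\ge0.89\rho$. The switch adds $2\alpha$ to both $v^k$ and $\Delta v^k$, so

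$$|\zeta^k|^2\ge|\hat\zeta|^2+4\alpha(1-s)t\ge(1-7\sqrt s)\rho^2+15\sqrt s\,\rho^2\ge\rho^2 .$$

Also $u^kv^k<0$. Thus $k$ is good. □

**Remark 2.** The price cap cannot simply be dropped either. Take zero costs and a flat charge. Let area 1 choose its flow from $\{(\pm1,0),(0,2)\}$ and area 2 from $\{(0,0),(0,2)\}$. Start from the flows $(1,0)$ and $(0,0)$ with $\lambda^0=0$. By induction, both centers in (7) have second coordinate zero and neither area chooses $(0,2)$. The problem is feasible, yet $\|e^k\|=1$ for all $k$ and all parameters.

## 4. Application to Two-Area Unit Commitment

Consider $T$ periods and $N$ units. Unit $j$ has finitely many modes, which may encode on/off sequences and permitted operating zones. In each mode, its output $P_j\in R^T$ ranges over a nonempty compact convex set and has a continuous convex cost $C_j$. Area $i$ has units $J_i$ and load $\ell_i$. For fixed modes $u_i$, let

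$$V_i(p,u_i)=\min_{(P_j)}\Big\{\sum_{j\in J_i}C_j+h_i\Big(\ell_i\pm p-\sum_{j\in J_i}P_j\Big)\Big\},$$

with the plus sign for area 1. The balancing cost $h_i$ is convex and $\Gamma$-Lipschitz, with an $L$-Lipschitz gradient. It models price-responsive demand under a price cap. By infimal convolution, $V_i(\cdot,u_i)$ has the same three properties.

Take $F_1=V_1+\chi$ and $F_2=V_2$, where $\chi$ is a convex Lipschitz tie-line cost for which each $\Theta(\cdot,u)$ has bounded level sets. Assumption 1 holds with $G_1=\Gamma+\operatorname{Lip}\chi$ and $G_2=\Gamma$. Let $D_*$ be the diameter of $\bigcup_u\arg\min\Theta(\cdot,u)$.

For example, if $\mathcal B$ is a compact convex capacity set, then $\chi=3\Gamma\operatorname{dist}(\cdot,\mathcal B)$ forces all these minimizers into $\mathcal B$. The Moreau envelope of this function with $L$-Lipschitz gradient gives a soft limit, with $D_*\le\operatorname{diam}\mathcal B+4\Gamma/L$.

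Let $Y_j\subset R^{T+1}$ be the set of pairs $(P_j,C_j)$ attainable over all modes. Let $\omega$ bound $|C-C'|+\Gamma\|P-P'\|$ on each $Y_j$, so that it measures the size of one unit. Write $V_u(z)=V_1(p_1,u_1)+V_2(p_2,u_2)$. Let $\underline V$ be the convex function obtained by letting each $(P_j,C_j)$ range over $\operatorname{conv}Y_j$, and let $p^\circ$ minimize $\underline V(p,p)+\chi(p)$. We use a flat charge $\varepsilon>0$ and put

$$\delta=2(T+1)\omega+2\varepsilon .$$

**Lemma 6.** *We have $\underline V\le\min_uV_u\le\underline V+2(T+1)\omega$, and $V_{u^k}(z^k)\le\underline V(z^k)+\delta$ for $k\ge1$. For all $z$, $u$ and $\mu\in\partial\underline V(z)$,*

$$\|\nabla V_u(z)-\mu\|^2\le2L\big(V_u(z)-\underline V(z)\big).\tag{23}$$

**Proof of Lemma 6.** By the Shapley–Folkman lemma [24], each point of $\sum_{j\in J_i}\operatorname{conv}Y_j$ has a representation with at most $T+1$ summands outside their sets $Y_j$. Replacing each of these by a point of $Y_j$ costs at most $\omega$. This proves the first claim, as in [8]. The second follows from (10) and $d\le2\varepsilon$.

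The function $V_u-\underline V(z)-\langle\mu,\cdot-z\rangle$ is nonnegative and has an $L$-Lipschitz gradient. Taking a gradient step from $z$ with step size $1/L$ gives (23). □

**Theorem 4.** *For this model, the following statements hold.*

*(a) From a standard start, for every $n\ge1$,*

$$\min_u\Theta(\tilde p_n,u)-\Theta^*\le\frac\beta n\Big(2\|\bar p^0-p^\circ\|^2+\frac{5G^2}{4c^2}\Big)+\Big(1+\frac{5nL}\beta\Big)\delta.\tag{24}$$

*(b) Suppose either that $c\varepsilon\ge40G^2$, or that $\chi$ has an $L$-Lipschitz gradient, $\beta\le4c$ and $c\varepsilon\ge100L\delta$. From every start, APP makes finitely many switches and converges as in Theorem 1. Its limit satisfies*

$$\Theta(p^*,u^*)-\Theta^*\le\delta+2D_*\sqrt{L\delta}.\tag{25}$$

**Proof of Theorem 4.** (a) The function $\underline\phi(z)=(\underline V(z)+\chi(p_1))/\beta$ is convex and $\gamma$-Lipschitz. By Lemma 6, $\xi^k$ lies within $\sigma=\sqrt{2L\delta}/\beta$ of $\partial\underline\phi(z^k)$.

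Form $H_k$ from a saddle pair $(w^\circ,y^\circ)$ of $\underline\phi$ with $w^\circ=(p^\circ,p^\circ)$, and put $\rho_k=\sqrt{H_k+\eta_k}\ge\|z^k-w^\circ\|$. By (16),

$$0\le\underline\phi(z^k)-\underline\phi(w^\circ)+\langle y^\circ,v^k\rangle\le\tfrac12(H_{k-1}-\rho_k^2)+\sigma\rho_k .$$

Thus $\rho_k\le\sqrt{H_{k-1}}+2\sigma\le\sqrt{H_0}+2k\sigma$. The middle terms for $k\le n$ therefore sum to at most $H_0+\frac52n^2\sigma^2$. By convexity and the Lipschitz bound,

$$\underline\phi(\tilde p_n,\tilde p_n)-\underline\phi(w^\circ)\le\frac{H_0}n+\frac52n\sigma^2+2\gamma\|\tilde v_n\| .$$

Here $H_0\le2\|\bar p^0-p^\circ\|^2+\gamma^2/s$ and $\|\tilde v_n\|=\|y^n\|/(sn)\le2\gamma s^{-3/2}/n$. Multiply by $\beta$ and use $\beta\underline\phi(w^\circ)\le\Theta^*$ and Lemma 6 to obtain (24).

(b) Under the first condition, Theorem 1 gives convergence. Under the second, put $\tau=L\delta/(\beta\varepsilon)\le1/200$. Since $\delta\ge2\varepsilon$, each $\nabla\phi_u$ is Lipschitz with constant $2L/\beta\le\tau$.

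For $k\ge2$, let $\pi_k=\phi_{u^{k-1}}(z^k)-\phi_{u^k}(z^k)$. This is at least $\varepsilon/\beta$ at a switch and zero otherwise. At a switch, applying (23) to both commitments gives

$$\|\nabla\phi_{u^k}(z^k)-\nabla\phi_{u^{k-1}}(z^k)\|^2\le4L(2\delta+\beta\pi_k)/\beta^2\le10\tau\pi_k .$$

Hence, for all $k\ge2$,

$$\|\Delta\xi^k\|^2\le2\tau^2\|\Delta z^k\|^2+20\tau\pi_k.\tag{26}$$

Let $X$, $W$ and $\Pi$ be the sums of $\|\Delta\xi^k\|^2$, $\|\Delta w^k\|^2$ and $\pi_k$ over $2\le k\le n$, and let $Z=\sum_{k=1}^n\|v^k\|^2$. Below, $O(1)$ is uniform in $n$.

Since $s\ge\frac12$, we have $\|v^k\|^2\le2\|\zeta^k\|^2$, and (11) gives $\|\zeta^k\|\le2^{-1/2}\|\zeta^{k-1}\|+\|\Delta\xi^k\|$. Young's convolution inequality yields $Z\le24X+O(1)$. As $\sum_{k=2}^n\|\Delta z^k\|^2\le W+4Z$, summing (26) gives

$$X\le3\tau^2W+21\tau\Pi+O(1).$$

Put $Q_k=\phi_{u^k}(z^k)-\langle\xi^k,v^k\rangle$. The quadratic upper bound for $\phi_{u^{k-1}}$ at $z^{k-1}$, together with $\langle\xi^k,\Delta w^k\rangle=-\|\Delta w^k\|^2$, gives

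$$Q_k-Q_{k-1}\le-\|\Delta w^k\|^2-\pi_k-\langle\Delta\xi^k,\Delta w^k+v^k\rangle+\tfrac\tau2\|\Delta z^k\|^2 .$$

The same bound for $\phi_{u^n}$ at $z^n$ gives $Q_n\ge\phi_{u^n}(w^n)-\frac\tau2\|v^n\|^2\ge\Theta^*/\beta-\frac\tau2Z$. Summing, and using $\sqrt{XW}\le\frac12(X+W)$ and $\sqrt{XZ}\le\frac52X+\frac1{10}Z$, we obtain

$$\begin{aligned}W+\Pi&\le\sqrt{XW}+\sqrt{XZ}+\tfrac\tau2(W+5Z)+O(1)\\&\le\tfrac{1+\tau}2W+6X+O(1)\le\tfrac23(W+\Pi)+O(1).\end{aligned}$$

So $\Pi$ is bounded, the number of switches is finite, and Lemma 5 gives convergence.

It remains to prove (25). Let $p$ be a globally optimal flow, $w=(p,p)$ and $\mu\in\partial\underline V(w^*)$. Lemma 6 gives $V_{u^*}(w^*)\le\underline V(w^*)+\delta$ in the limit, and hence $\|\nabla V_{u^*}(w^*)-\mu\|\le\sqrt{2L\delta}$. Since $p^*$ minimizes $\Theta(\cdot,u^*)$,

$$\langle\nabla V_{u^*}(w^*),w-w^*\rangle+\chi(p)\ge\chi(p^*).$$

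With $\|w-w^*\|\le\sqrt2D_*$, it follows that

$$\Theta^*\ge\underline V(w^*)+\langle\mu,w-w^*\rangle+\chi(p)\ge\Theta(p^*,u^*)-\delta-2D_*\sqrt{L\delta}.\qquad\square$$

To interpret these bounds, let the system grow with $T$, $\omega$ and $G$ fixed. Suppose that $D_*$ and $\|\bar p^0-p^\circ\|$ are $O(N)$, and that responsive demand grows with the system, so that $L$ is of order $1/N$. If $\chi$ has an $L$-Lipschitz gradient, we may take

$$\varepsilon=2(T+1)\omega,\qquad c=300L,\qquad\beta=3c .$$

The averaged flow, with one final commitment solve in each area, then exceeds the global optimum by $O(1/n)$ per unit for $n\le\sqrt N$. The iterates converge, and their limit exceeds the optimum by $O(N^{-1/2})$ per unit.

**Remark 3.** If $h_i$ is only convex and $\Gamma$-Lipschitz, as with a fixed value of lost load, APP can be run on its Moreau envelope with $L$-Lipschitz gradient. This lowers the cost of every schedule by at most $\Gamma^2/L$. Take $\chi=3\Gamma\operatorname{dist}(\cdot,\mathcal B)$, $\bar D=\operatorname{diam}\mathcal B>0$, $L^{3/2}=\Gamma^2/(\bar D\sqrt\delta)$ and $c\varepsilon\ge40G^2$. The limit respects the tie-line capacity. By (25), its true cost is within $\delta+3(\Gamma^2\bar D^2\delta)^{1/3}$ of the optimum. For $\bar D=O(N)$ and fixed $\Gamma,\delta$, this is $O(N^{-1/3})$ per unit.

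## 5. Conclusions

For mixed-integer convex problems with bounded prices and bounded level sets, APP with a switching charge converges from every starting point once $c\varepsilon\ge40G^2$, and its mean squared residual is $O(1/n)$. This condition is sharp up to an absolute constant, whose best value we have not determined. In general the limit is optimal only in the sense of (19). For the unit commitment model of Section 4, under the stated scaling, its excess cost per unit vanishes as the system grows.
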